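# Training a Single Sigmoidal Neuron Is Easy up to Error 8/9 and Hard Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract**

Training one logistic neuron under the quadratic error is NP-hard. We ask how large the optimal total error must be for this hardness to appear when the desired outputs are binary, and show that the answer is exactly $8/9$. Up to this level, all sublevel sets of the error are convex, for every training set in every dimension, and the infimum can be approached to any number of bits in polynomial time. The same task is NP-hard for every error bound above $8/9$, even if the inputs are small integers and deleting a single pattern makes the data linearly separable. For inputs from $\{-1,0,1\}$ it is NP-hard with total error below $2$. Threshold and saturated-linear neurons, in contrast, can be trained in polynomial time under every constant error bound.

## 1 The Complexity of Training with a Small Error

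A single logistic neuron with the quadratic error is the smallest model trained by back-propagation. Its error may have non-global local minima (Sontag & Sussmann, 1989), and the number of local minima may be exponential (Auer, Herbster, & Warmuth, 1996). Hush (1999) proved that training a sigmoidal neuron is NP-hard under the $L_1$ norm, and Šíma (2002) proved this for the quadratic error. Šíma's reduction turns a search for $a$ feedback arcs into a search for weights with total error at most $2a+1$. It applies to a class of activations described by four axioms, whose principal examples are the logistic and saturated-linear functions.

Later work has strengthened such results in several directions. For a threshold neuron, it is NP-hard to classify noticeably more than half of the patterns correctly even when almost all of them can be (Guruswami & Raghavendra, 2009). Constant-factor approximation of the error of a sigmoidal neuron is hard even for improper learners, under an assumption on random XOR formulas (Diakonikolas, Kane, Manurangsi, & Ren, 2022). It becomes feasible for well-behaved input distributions (Diakonikolas, Kontonis, Tzamos, & Zarifis, 2022). For networks with hidden units, exact training is complete for the existential theory of the reals (Abrahamsen, Kleist, & Miltzow, 2021).

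These results do not say what happens to one neuron when the desired outputs are binary and the optimal *total* error is at most a constant $B$. For a threshold neuron this case is easy: try all sets of at most $B$ misclassified patterns and apply linear programming to the rest. The saturated-linear neuron is handled in the same way by convex quadratic programming (Kozlov, Tarasov, & Khachiyan, 1980), since its error on a pattern is the minimum of $1$ and a squared hinge function. For the logistic neuron, Šíma's fourth axiom says that the error on a pattern is convex until it reaches $4/9$, which takes care of $B\le 4/9$. One might therefore expect either that every constant $B$ is easy or that hardness starts at $4/9$.

We prove that hardness starts at $8/9$. Up to this level, a pattern may lie in the concave part of its error function, but the other patterns always compensate for its curvature (Section 3). Above it, training is NP-hard even for data with one mislabeled pattern (Section 4). On such data the smooth error is harder to minimize than the number of misclassifications. The reduction uses an exponentially small accuracy, and we show that this is unavoidable unless P = NP. To our knowledge, neither the threshold nor hardness under any constant bound on the total error was previously known for binary outputs.

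Several ingredients come from elsewhere. The closest predecessors of the positive result are the criteria of Demidenko (2000), which certify a least-squares minimum as global when its error is below a level computed from the model and data. Our curvature test is an instance of the theory of quasiconvex sums (Debreu & Koopmans, 1982), and the function in Section 3.2 has the form of a shortfall risk (Föllmer & Schied, 2002). The negative result builds on the hardness of quadratic programming with one negative eigenvalue (Pardalos & Vavasis, 1991), for which we adapt the polytope of Matsui (1996). The main work is to realize such a program by a neuron with small inputs and a free bias, while spending almost no error beyond $8/9$.

## 2 Training a Logistic Neuron on Binary Outputs

Let $\sigma(\xi)=1/(1+e^{-\xi})$. A *training set* $T$ consists of $p$ patterns $(\mathbf x_k,d_k)$ with $\mathbf x_k\in\mathbb Q^n$ and $d_k\in\{0,1\}$. Patterns may repeat, although our hardness theorem does not need this. For weights $\mathbf w=(w_0,\dots,w_n)$ with bias $w_0$, the *error* is

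$$E_T(\mathbf w)=\sum_{k=1}^p\Big(\sigma\Big(w_0+\sum_{i=1}^n w_ix_{ki}\Big)-d_k\Big)^2,\qquad E_T^*=\inf_{\mathbf w}E_T(\mathbf w).$$

Šíma's problem MSUE asks, given $T$ and $\varepsilon$, whether $E_T(\mathbf w)\le\varepsilon$ for some $\mathbf w$. Optimal weights may be irrational or may not exist, so we state the optimization problem in the form usual for convex programming. All numbers are written in binary.

**Bounded-Error Training, BET($B$)**
*Instance:* A training set $T$ with $E_T^*\le B$ and a rational $\delta\in(0,1)$.
*Task:* Find rational weights $\mathbf w$ with $E_T(\mathbf w)\le E_T^*+\delta$.

Put $\varphi=\sigma^2$ and $\Phi(\mathbf t)=\sum_k\varphi(t_k)$. If $A$ is the matrix with rows $\mathbf a_k=(1-2d_k)(1,\mathbf x_k)$, then $E_T(\mathbf w)=\Phi(A\mathbf w)$. The set $T$ is *linearly separable* if some $\mathbf w$ makes every $\mathbf a_k\cdot\mathbf w$ negative. With $y=\sigma(t)$,

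$$\varphi'(t)=2y^2(1-y),\qquad \varphi''(t)=2y^2(1-y)(2-3y).\tag{1}$$

Thus $\varphi$ is convex up to $\ln2$, where it equals $4/9$, and concave afterwards. It also follows that

$$\begin{gathered}0<\varphi'\le\min(1,2\varphi),\qquad |\varphi''|\le\min(1,4\varphi),\\ \varphi'\ge\varphi/10\ \text{ where }\varphi\le0.9,\qquad \varphi''\ge\varphi/2\ \text{ on }(-\infty,0].\end{gathered}\tag{2}$$

Moreover, $\varphi'''$ is bounded, $\varphi'''(\ln2)<0$, and $\varphi(3)>0.9$.

## 3 Minimizing an Error up to 8/9 Is Easy

**Theorem 1** *For every $T$ and every $\varepsilon\le8/9$, the set $\{\mathbf w;\,E_T(\mathbf w)\le\varepsilon\}$ is convex. The problem BET($8/9$) is solvable in polynomial time.*

**Proof:** We first determine the sign of the curvature of the level sets of $\Phi$. We then describe each sublevel set by a convex function and minimize that function.

### 3.1 The Curvature of the Level Sets

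**Lemma 2** *If $\Phi(\mathbf t)\le8/9$ and $\sum_k\varphi'(t_k)z_k=0$, then $\sum_k\varphi''(t_k)z_k^2\ge0$.*

**Proof:** Let $y_k=\sigma(t_k)$. The claim is trivial if $p=1$ or if all $y_k\le2/3$. So assume $y=y_1>2/3$ and put $x=(\sum_{k\ge2}y_k^2)^{1/2}$. From $x^2+y^2\le8/9$ we get

$$0<x<2/3,\qquad 2/3<x+y\le4/3.\tag{3}$$

By (1), $\varphi'(t_k)^2/\varphi''(t_k)=\chi(y_k)$, where $\chi(s)=2s^2(1-s)/(2-3s)$. Since $\chi(s)/s^2$ increases on $(0,2/3)$, we have $\sum_{k\ge2}\chi(y_k)\le\chi(x)$. The Cauchy–Schwarz inequality gives

$$(\varphi'(t_1)z_1)^2=\Big(\sum_{k\ge2}\varphi'(t_k)z_k\Big)^2\le\chi(x)\sum_{k\ge2}\varphi''(t_k)z_k^2 .$$

Hence

$$\sum_k\varphi''(t_k)z_k^2\ge(\varphi'(t_1)z_1)^2\left(\frac{2-3x}{2x^2(1-x)}-\frac{3y-2}{2y^2(1-y)}\right).$$

By (3), the first numerator is at least the second. The first denominator is at most the second, because

$$2y^2(1-y)-2x^2(1-x)=(y-x)\big(1-x^2-y^2-(x+y-1)^2\big)$$

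and $(x+y-1)^2\le1/9\le1-x^2-y^2$. $\square$

### 3.2 A Convex Substitute for the Error

For $0<\varepsilon\le8/9$ and $\mathbf t\in\mathbb R^p$, let $S_\varepsilon(\mathbf t)$ be the unique $s$ with $\Phi(\mathbf t-s\mathbf 1)=\varepsilon$. This function is smooth by the implicit function theorem. Let $s',s''$ be its derivatives in a direction $\mathbf v$, and put $z_k=v_k-s'$. Differentiating the defining equation twice gives

$$\sum_k\varphi'(t_k-s)z_k=0,\qquad s''\sum_k\varphi'(t_k-s)=\sum_k\varphi''(t_k-s)z_k^2 .$$

By Lemma 2, $s''\ge0$, so $S_\varepsilon$ is convex on all of $\mathbb R^p$. Since $\Phi(\mathbf t)\le\varepsilon$ exactly when $S_\varepsilon(\mathbf t)\le0$, the sublevel sets of $\Phi$ and of $E_T$ at level $\varepsilon$ are convex.

### 3.3 The Algorithm

We use the ellipsoid method in the following form (Grötschel, Lovász, & Schrijver, 1988, Theorem 4.3.13). Suppose a convex function $g:\mathbb R^{n+1}\to\mathbb R$ can be evaluated at rational points to any given accuracy in polynomial time. Then, given rationals $R,\eta>0$, a rational $\mathbf w$ with $g(\mathbf w)\le\min_{\|\mathbf v\|_\infty\le R}g(\mathbf v)+\eta$ can be found in polynomial time. The next lemma supplies $R$.

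**Lemma 3** *Given $T$ and a rational $\eta\in(0,1)$, one can compute in polynomial time a number $R$ such that some $\mathbf w$ with $\|\mathbf w\|_\infty\le R$ has $E_T(\mathbf w)\le E_T^*+\eta$.*

**Proof:** Take $\mathbf v$ with $E_T(\mathbf v)\le E_T^*+\eta/2$ and let $\Lambda=4p/\eta$. Consider the inequalities $\mathbf a_k\cdot\mathbf w\le\max(\mathbf a_k\cdot\mathbf v,-\Lambda)$ for those $k$ with $\mathbf a_k\cdot\mathbf v\le\Lambda$. This system is feasible and its right-hand sides lie in $[-\Lambda,\Lambda]$. By Cramer's rule it has a solution of norm at most $2^{q}\Lambda$, where $q$ is a fixed polynomial in the size of $T$. Passing from $\mathbf v$ to this solution increases each error term by at most $\max(\varphi(-\Lambda),1-\varphi(\Lambda))\le2e^{-\Lambda}\le\eta/(2p)$. $\square$

The function $S_\varepsilon$ can be evaluated in polynomial time by bisection. Indeed, its value lies between $\max_kt_k-3$ and $\max_kt_k+\ln(p/\varepsilon)$, and by (2) the function $s\mapsto\Phi(\mathbf t-s\mathbf 1)$ decreases at rate at least $\varepsilon/20$ wherever its value is in $[\varepsilon/2,0.9]$.

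To *test* a level $\varepsilon\in(0,8/9]$, take $R$ from Lemma 3 with $\eta=\delta\varepsilon/200$ and minimize $S_\varepsilon(A\mathbf w)$ within $\delta/20$. Suppose $E_T^*\le\varepsilon$. Then some $\mathbf v$ with $\|\mathbf v\|_\infty\le R$ has error at most $\varepsilon(1+\delta/200)\le0.9$. The bound $\varphi'\ge\varphi/10$ gives $S_\varepsilon(A\mathbf v)\le\delta/20$, so the test returns $\mathbf w$ with $S_\varepsilon(A\mathbf w)\le\delta/10$. The bound $\varphi'\le2\varphi$ then gives

$$E_T(\mathbf w)\le e^{\delta/5}\varepsilon\le\varepsilon+\delta/4 .$$

After any test, an approximate evaluation certifies either $E_T(\mathbf w)\le\varepsilon+\delta/2$ or $E_T(\mathbf w)>\varepsilon+\delta/4$. The second outcome implies $E_T^*>\varepsilon$, so it cannot occur at $\varepsilon=8/9$. Bisection on $\varepsilon\in[0,8/9]$, continued until the interval has length at most $\delta/2$, solves BET($8/9$). This proves Theorem 1. $\square$

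### 3.4 Stationary Points

**Corollary 4** *For every training set:*

1. *A stationary point with error at most $8/9$ is a global minimum.*
2. *Once the gradient flow $\dot{\mathbf w}=-\nabla E_T(\mathbf w)$ has error at most $8/9$, its error converges to $E_T^*$.*
3. *A stationary point whose Hessian has $j\ge1$ negative eigenvalues has error greater than $4(j+1)/9$.*

**Proof:** 1. Let $\varepsilon$ be the error at the point. The convex function $S_\varepsilon(A\mathbf w)$ has value $0$ and gradient $\mathbf 0$ there, so it is nonnegative everywhere.

2. Suppose the limiting error exceeds $E_T(\mathbf v)$ for some $\mathbf v$. Convexity of the sublevel sets gives $\nabla E_T(\mathbf w)\cdot(\mathbf v-\mathbf w)\le0$ along the flow, so $\|\mathbf w-\mathbf v\|$ does not increase. The bounded trajectory has a stationary accumulation point, which contradicts part 1.

3. Let $W$ be a $j$-dimensional subspace on which the Hessian is negative definite. At least $j$ patterns have $\mathbf a_k\cdot\mathbf w>\ln2$, since otherwise some nonzero vector of $W$ would be orthogonal to all such $\mathbf a_k$. Choose $j-1$ of them and a nonzero $\mathbf v\in W$ orthogonal to their rows. Each chosen pattern has error above $4/9$. Lemma 2 with $z_k=\mathbf a_k\cdot\mathbf v$ shows that the remaining patterns have total error above $8/9$. $\square$

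## 4 Minimizing an Error Above 8/9 Is Hard

**Theorem 5** *For every $B>8/9$, both BET($B$) and MSUE with $\varepsilon\le B$ are NP-hard. More precisely, training is NP-hard on sets of distinct patterns under each of the following restrictions:*

*(a) The inputs are integers of absolute value $O(\log p)$, both $E_T^*$ and $\varepsilon$ are at most $8/9+O(1/\log p)$, and deleting one pattern makes $T$ linearly separable.*

*(b) The inputs belong to $\{-1,0,1\}$, both $E_T^*$ and $\varepsilon$ are less than $2$, and deleting two patterns makes $T$ linearly separable.*

**Proof:** We reduce from 3-SAT. Let the formula have $\nu$ variables and $O(\nu^3)$ clauses. By adding unused variables we may assume that $\nu$ is sufficiently large. We write $O^*(x)$ for a quantity of absolute value at most $\nu^{O(1)}x$, and put

$$\gamma=64^{-\nu-1},\qquad\theta=\gamma^2 .$$

Two patterns will be held in the concave part of $\varphi$ by many patterns of small error, which creates a saddle point with one descending direction. Chains of weights will magnify deviations from this point. The remaining patterns will confine the magnified deviations to a polytope encoding the formula.

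### 4.1 The Construction of Polytope $P$

The polytope $P$ has coordinates $a$, $b$, $z_i$ $(1\le i\le\nu)$ and $z_{ij}$ $(1\le i<j\le\nu)$. It is defined by

$$\begin{gathered}|z_i|\le1+\gamma,\qquad z_{ij}\ge|z_i+z_j|-1-\gamma,\qquad \Big|a-\sum_i8^{-i}z_i\Big|\le\gamma,\\ \sum_i64^{-i}+2\sum_{i<j}8^{-i-j}z_{ij}-\gamma\le b\le1,\end{gathered}$$

and by one inequality $\pm z_i\pm z_j\pm z_k\ge-1-\gamma$ for each clause, with the signs of its literals. Each absolute value stands for two linear inequalities. The set $P$ is bounded, and $|a|,|b|\le1$ on it.

Call a point *deep* if it satisfies all these linear inequalities with slack at least $\gamma$. The point with $b=1/2$ and all other coordinates zero is always deep.

**Lemma 6** *Every satisfying assignment $\mathbf z\in\{-1,1\}^\nu$ extends to a deep point with $b=a^2$. Conversely, if a point of $P$ has $b-a^2\le2\gamma$, then all $|z_i|>1/2$ and the signs of the $z_i$ satisfy the formula.*

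**Proof:** For the first claim take $z_{ij}=z_iz_j$, $a=\sum_i8^{-i}z_i$ and $b=a^2$.

For the second, let $\zeta_i$ be the point of $[-1,1]$ nearest to $z_i$. Then $a^2\le(\sum_i8^{-i}\zeta_i)^2+\gamma$. Choosing $s=\pm1$ with $s\zeta_i=|\zeta_i|$, we have

$$z_{ij}+3\gamma\ge s(\zeta_i+\zeta_j)-1=\zeta_i\zeta_j-(1-s\zeta_i)(1-s\zeta_j)\ge\zeta_i\zeta_j-2(1-|\zeta_i|).$$

Consequently,

$$b-a^2+3\gamma\ge\sum_i64^{-i}\Big(1-\zeta_i^2-\frac47(1-|\zeta_i|)\Big)\ge\frac37\sum_i64^{-i}(1-|\zeta_i|).$$

Since $64^{-i}\ge64\gamma$, the assumption gives $1-|\zeta_i|\le35/192<1/2$. A clause falsified by the signs would have sum below $-3/2$, which is excluded. $\square$

### 4.2 An Error Function of Two Weights

Define $D(t,u)=\varphi(t+u)+\varphi(t-u)-2\varphi(t)$, which is even in $u$. The derivative bounds of Section 2 give

$$|\partial_uD|\le\min(1,2|u|),\qquad|\partial_tD|=O(u^2).\tag{4}$$

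For $|u|\le-t$, (2) gives $\partial_u^2D\ge\frac12(D+2\varphi(t))>0$. On this interval $D$ is therefore convex in $u$ and nonnegative, so that $\partial_u^2D\ge\varphi(t)$ and

$$D(t,u)\ge\varphi(t)u^2/2\qquad(|u|\le-t).\tag{5}$$

Finally, with $q=1/(5+4\cosh u)$, the numbers $\sigma(\ln2\pm u)$ have sum $1+3q$ and product $4q$. Hence

$$D(\ln2,u)=\Big(\frac13-\frac3{5+4\cosh u}\Big)^2.\tag{6}$$

The two parts of the theorem differ only in the choice of two integers $K$ and $N$. In case (a), $K$ is the least odd positive integer for which

$$N_0=\frac{\varphi'(\ln2)}{K\varphi'(-K\ln2)}=\frac{4(2^K+1)^3}{27K2^K}\ge\nu^5,$$

and $N$ is the least even integer with $N\ge N_0+1$. Here $K=\Theta(\log\nu)$. In case (b), $K=1$ and $N=2\nu^5$. In both cases $N=\Theta(\nu^5)$. Put $\lambda=0.99$, $\kappa=N^{-3}$, and

$$f(m)=\varphi(m)+N\varphi(-Km),\qquad G(m,u)=2f(m)+D(m,u)+\lambda ND(-Km,u).$$

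Thus $G$ is the sum of the positive terms $\varphi(m\pm u)$, $\lambda N\varphi(\pm u-Km)$ and $2(1-\lambda)N\varphi(-Km)$.

**Lemma 7** *The function $f$ has a stationary point $m^*\in(\ln2,\ln N]$, computable to any accuracy in polynomial time, with $\varphi''(m^*)\le-\kappa$. The value $E_0=2f(m^*)$ is at most $8/9+O(1/K)$ in case (a) and equals $2-2/(N+1)$ in case (b). Whenever $G(m,u)\le E_0+\kappa$,*

$$\varphi(-Km)\ge2\kappa\quad\text{and}\quad G(m,u)\ge E_0+\kappa\big((m-m^*)^2+u^2\big).\tag{7}$$

**Proof:** Below, $c$ and $C$ denote positive absolute constants that may change from line to line.

#### 4.2.1 Case (a)

We have $N\varphi(-K\ln2)=\Theta(1/K)$. Suppose that

$$G(m,u)\le2f(\ln2)+\kappa=8/9+O(1/K).\tag{8}$$

Every term of $G$ is then below $0.9$, so $|u|<Km$ and $m+|u|<3$. If $m>\ln2$, then (6) and a positive lower bound for $\varphi'$ on $[-3,3]$ give

$$\varphi(m+u)+\varphi(m-u)\ge8/9+c(m-\ln2).$$

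Thus (8) confines $m$ to an interval $J=[0,\ln2+C/K]$.

By (2), on $J$ we have $N\varphi(-Km)\ge c/K$, and consequently $f''\ge cK$. For $m\ge\ln2$ we also have $f''\le CK$. Since $f'(\ln2)=\varphi'(\ln2)(1-N/N_0)=-\Theta(1/N)$, the function $f$ attains its minimum on $J$ at a stationary point

$$m^*=\ln2+\Theta(1/(KN)),$$

which can be found by bisection. It satisfies $\varphi''(m^*)=-\Theta(1/(KN))$ and $E_0\le2f(\ln2)$.

In particular, $G(m,u)\le E_0+\kappa$ implies (8), and hence the first part of (7). By (4) and (6), $D(m,u)\ge cu^4-C|m-\ln2|u^2$ for $|u|\le3$. Together with (5), this gives

$$G(m,u)-E_0\ge cK(m-m^*)^2+cu^4-C|m-m^*|u^2+\Big(\frac cK-\frac C{KN}\Big)u^2 .$$

The two middle terms sum to at least $-C^2(m-m^*)^2/(4c)$. The second part of (7) follows for large $K$.

#### 4.2.2 Case (b)

Here $f=\sigma^2+N(1-\sigma)^2$ has the minimum $N/(N+1)$ at $m^*=\ln N$, and $\varphi''(m^*)=-(2+o(1))/N$. Write

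$$G(m,u)=g(m+u)+g(m-u)+2(1-\lambda)N\varphi(-m),$$

where

$$g(t)=\varphi(t)+\lambda N\varphi(-t)=1+\frac{\big((\lambda N+1)\sigma(-t)-1\big)^2-1}{\lambda N+1}.$$

If $G(m,u)\le E_0+\kappa$, the square in this formula is at most $0.02+o(1)$ at both points $t=m\pm u$. Both therefore belong to $I=[\ln(0.8N),\ln(1.25N)]$, which gives the first part of (7). On $I$, formula (1) yields

$$g''(t)=e^{-t}\big(4\lambda Ne^{-t}-2+o(1)\big)\ge0.8/N,$$

and $\varphi(-t)$ is convex. So the Hessian of $G$ has eigenvalues at least $1.6/N$ on the square $m\pm u\in I$. This square contains the stationary point $(m^*,0)$, and the second part of (7) follows. $\square$

### 4.3 The Reduction to Training

We describe patterns by *forms*, that is, linear functions $\ell$ of the weights other than the bias. A pattern whose input is the coefficient vector of $\ell$ and whose desired output is $0$ contributes $\varphi(\ell+w_0)$ to the error. The opposite input with desired output $1$ contributes $\varphi(\ell-w_0)$.

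**The chains.** Two of the weights are written as $m+u$ and $m-u$. Let $L=\nu^4$ and introduce weights $v_{h,j}$ for $h=1,2,3$ and $j=1,\dots,L$. With $v_{1,0}=v_{2,0}=u$ and $v_{3,0}=m$, define

$$r_{h,j}=v_{h,j}-\sum_{i=0}^{j-1}v_{h,i}.$$

We use $(m,u,\mathbf r)$ as free coordinates for these weights. Put $\pi_j=2^{-j}$ for $j<L$ and $\pi_L=2^{1-L}$, so that $\sum_j\pi_j=1$. At step $j$, the partial sum of a chain is doubled and increased by $r_{h,j}$. Hence

$$o_h:=2^{1-L}v_{h,L}=v_{h,0}+\sum_j\pi_jr_{h,j}.\tag{9}$$

Write $U=(o_1+o_2)/2$, $V=(o_1-o_2)/2$ and $M=o_3$.

For $h=1,2$ let $N_{h,j}=2\lceil\lambda N\pi_j/4\rceil+8$. Choose even integers $N_{3,j}\ge8$ so that $\sum_{h,j}N_{h,j}=N$, which is possible because $L=o(N)$. The training set contains each of the two *central forms* $m\pm u$ once, and each of the *link forms* $\pm r_{h,j}-Km$ exactly $N_{h,j}$ times. With zero bias, their total error is

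$$H=2f(m)+D(m,u)+\sum_{h,j}N_{h,j}D(-Km,r_{h,j}).\tag{10}$$

**The quadratic approximation.** Define

$$\beta=-\varphi''(m^*),\quad\omega=\varphi''(-Km^*),\quad\alpha=\frac{2\omega}{\sum_j\pi_j^2/N_{1,j}},\quad\tau=\frac\beta{\alpha-\beta}.$$

Applying (7) near $(m^*,0)$ gives $f''(m^*)\ge\kappa$ and $\lambda N\omega-\beta\ge\kappa$. Also $\lambda N\omega\le\alpha\le8N$. Thus $\alpha$, $\beta$, $\alpha-\beta$ and $\tau$ all lie between $\nu^{-O(1)}$ and $\nu^{O(1)}$. With $\boldsymbol\xi=(m-m^*,u,\mathbf r)$, Taylor's formula gives

$$\begin{gathered}H=E_0+Q(\boldsymbol\xi)+O^*(\|\boldsymbol\xi\|^3),\\ Q(\boldsymbol\xi)=f''(m^*)(m-m^*)^2-\beta u^2+\omega\sum_{h,j}N_{h,j}r_{h,j}^2 .\end{gathered}\tag{11}$$

Fix $u$, $U$ and $V$. By (9) and the Cauchy–Schwarz inequality, the least contribution of chain $h\in\{1,2\}$ to $Q$ is $\alpha(o_h-u)^2/2$. These two contributions sum to $\alpha((U-u)^2+V^2)$. Minimizing also over $u$ shows that

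$$\min\{Q(\boldsymbol\xi);\ U,V\text{ fixed}\}=\alpha(V^2-\tau U^2).\tag{12}$$

The minimizer has $m=m^*$, $u=\alpha U/(\alpha-\beta)$ and all $r_{3,j}=0$. In particular, it has $M=m^*$ and $\|\boldsymbol\xi\|=O^*(|U|+|V|)$.

**The embedding of $P$.** Compute an integer multiple $\tilde\tau$ of $\theta$ with $|\tilde\tau-\tau|\le\theta$. Introduce weights $Z_i$ and $Z_{ij}$. When $M>0$, the weights *encode* the point given by

$$z_i=\frac{Z_i}{v_{3,L}},\quad z_{ij}=\frac{Z_{ij}}{v_{3,L}},\quad U=\theta^4aM,\quad V=\theta^3\Big(1+\frac{\tilde\tau\theta^2b}2\Big)M.\tag{13}$$

Put $E_1=E_0+\alpha(m^*)^2\theta^6$ and $\Delta=\alpha\tau(m^*)^2\theta^8$. If $|a|,|b|\le1$ and $M=m^*+O^*(\theta^3)$, substitution gives

$$E_0+\alpha(V^2-\tau U^2)=E_1+\Delta(b-a^2)+O^*(\theta^9).\tag{14}$$

Since $\theta=\gamma^2$, every term $O^*(\theta^9)$ is $o(\gamma\Delta)$.

Substitute (13) into a linear inequality of $P$, and multiply by $v_{3,L}$ and by a common denominator. The result is an inequality $\ell\le0$, where $\ell$ is an integer form in the $Z_i$, $Z_{ij}$ and $v_{h,L}$, with $O(\nu^2)$ coefficients of $O(\nu)$ bits each.

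By repeated doubling, $\ell$ can be computed from these weights and their negatives by a circuit with $s=O(\nu^3)$ gates. Each gate copies one argument or adds two arguments, and each gate has a path to the output. Using copies, we ensure that the two arguments of an addition are different gates. Introduce a new weight for each gate. The *test forms* are the weight of the output gate and, for every gate, the sum of its arguments minus its own weight. They have coefficients in $\{-1,0,1\}$ and two properties.

- If all test forms are negative, then $\ell<0$, by induction along the circuit.
- If $\ell\le-\Gamma<0$, the gate weights can be chosen so that all test forms are at most $-2^{-s}\Gamma$. Indeed, let each gate exceed the sum of its arguments by $2^{-s}\Gamma$. The output then exceeds $\ell$ by at most $(2^s-1)2^{-s}\Gamma$.

Do this for every inequality of $P$, and include each test form eight times with each desired output.

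**The bias.** Let $\mathbf e$ be the weight vector with $m=0$, $u=1$, $v_{3,1}=1$ and all remaining weights zero. Every central or link form equals $1$ or $-1$ at $\mathbf e$, and every test form vanishes there. Give a central or link form the desired output $0$ if its value at $\mathbf e$ is $1$, and the desired output $1$ otherwise. For these patterns, the bias has the same effect as adding $w_0\mathbf e$ to the other weights. After this change of coordinates,

$$E_T=H+8\sum_{\text{test forms }\ell}\big(\varphi(\ell+w_0)+\varphi(\ell-w_0)\big).\tag{15}$$

Finally, let $\varepsilon$ be a rational number within $\theta^9$ of $E_1+\gamma\Delta$. Then

$$\varepsilon=E_0+O^*(\theta^6)\le E_0+\kappa<2 .$$

The construction takes polynomial time, and $\nu^5\le p=O(\nu^6)$. In a link form, the terms containing $m$ and $u$ are $\mp u-Km$ or $-(K\pm1)m$. As $K$ is odd, their coefficients at the weights $m\pm u$ are integers of absolute value at most $(K+1)/2$. All other coefficients belong to $\{-1,0,1\}$. This gives the input bounds in (a) and (b).

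### 4.4 The Training Instance Is Solvable

Take any deep point of $P$. Define $U,V$ by (13) with $M=m^*$, and let $\boldsymbol\xi$ be the minimizer in (12). Then $\|\boldsymbol\xi\|=O^*(\theta^3)$. Set $w_0=0$ and define $Z_i,Z_{ij}$ by (13).

Each inequality of $P$ now gives $\ell\le-\gamma2^{L-1}m^*$. Since $L=\nu^4$ and $s=O(\nu^3)$, the gate weights can be chosen so that all test forms are at most $-\nu^2$. Their total error is then below $\theta^9$. By (11), (12), (14) and (15),

$$E_T=E_1+\Delta(b-a^2)+o(\gamma\Delta).\tag{16}$$

If the formula is satisfiable, Lemma 6 provides a deep point with $b=a^2$, so $E_T\le\varepsilon-\gamma\Delta/2$. For every formula, the deep point with $a=0$ and $b=1/2$ shows that $E_T^*\le E_0+\kappa$. The error bounds in (a) and (b) thus hold for all constructed instances.

These weights make all link and test forms negative, so deleting the two central patterns leaves a separable set. In case (a), deleting $m+u$ suffices. Take $m=1$, $u=2$ and $r_{3,j}=0$, so that $M=1$. Obtain $o_1,o_2=O(\theta^3)$ from (13) for a deep point, and put $r_{h,j}=o_h-2$ for $h=1,2$. Then $m-u<0$ and $|r_{h,j}|<3\le Km$, and the test forms can be made negative as before.

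### 4.5 The Formula Is Satisfiable

Conversely, suppose $E_T(\mathbf w)\le\varepsilon$. Since $8\varphi(0)=2>\varepsilon$, all link and test forms are negative. Thus $|r_{h,j}|<Km$. The two inequalities $\pm Z_1<(1+\gamma)v_{3,L}$ give $M>0$, so the weights encode a point of $P$. We must show that they lie close enough to the saddle point for (11) to apply.

First we show that $U$ is small. By (13), $V\ge\theta^3M/2$ and $|U|\le\theta^4M\le2\theta V$. By (9),

$$|U-u|+V=\max_{h=1,2}|o_h-u|<Km,$$

so $V/2<Km-|u|$. In case (a) we have $m<3$, because $\varepsilon<0.9$. In case (b) we have $m-|u|\le2\ln N$, because $2\varphi(2\ln N)\ge2-4/N^2>\varepsilon$. In both cases $V=O(\log\nu)$, and hence $U=O^*(\theta)$.

Next put

$$u'=u-U=-\frac12\sum_{h=1}^2\sum_j\pi_jr_{h,j}.$$

We have $N_{h,j}\ge\lambda N\pi_j/2+1$ for $h=1,2$, and $N_{3,j}\ge1$. Jensen's inequality for the even convex function $D(-Km,\cdot)$ on $[-Km,Km]$, together with (5), gives

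$$\sum_{h,j}N_{h,j}D(-Km,r_{h,j})\ge\lambda ND(-Km,u')+\tfrac12\varphi(-Km)\|\mathbf r\|^2 .$$

Insert this into (10) and use (4) to replace $D(m,u)$ by $D(m,u')$. Since $H\le\varepsilon$, we obtain

$$G(m,u')+\tfrac12\varphi(-Km)\|\mathbf r\|^2\le\varepsilon+|U|\min\big(1,2|u'|+2|U|\big).$$

The right-hand side is $E_0+O^*(\theta)\le E_0+\kappa$, so Lemma 7 applies to $(m,u')$. For $\rho=\|(m-m^*,u',\mathbf r)\|$ it gives

$$\kappa\rho^2\le O^*(\theta^6)+|U|\min\big(1,2\rho+2|U|\big).\tag{17}$$

The first entry of the minimum shows that $\rho\le1$. Hence $M\le m^*+2$ and $U=O^*(\theta^4)$. The second entry now gives $\kappa\rho^2\le O^*(\theta^6)+O^*(\theta^4)\rho$, so $\rho=O^*(\theta^3)$. It follows that $\|\boldsymbol\xi\|=O^*(\theta^3)$ and $M=m^*+O^*(\theta^3)$.

Equations (11), (12) and (14) therefore yield

$$\varepsilon\ge H\ge E_1+\Delta(b-a^2)-o(\gamma\Delta).$$

Thus $b-a^2\le2\gamma$, and by Lemma 6 the signs of the $z_i$ satisfy the formula. This proves hardness for MSUE. Because of the gap $\gamma\Delta/2$ in Section 4.4, solving BET with $\delta=\theta^9$ and evaluating the resulting error within $\theta^9$ also decides satisfiability.

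It remains to remove repeated patterns. They were introduced in groups of even size at least eight. Split each group into pairs, and give each pair a new input that equals $1$ in one member, $-1$ in the other, and $0$ elsewhere. If $z$ is the new weight, the error $2\varphi(t)$ of the pair becomes

$$\varphi(t+z)+\varphi(t-z)\ge2\min(\varphi(t),4/9).$$

For $t\le\ln2$ this inequality follows from Section 3.2, as $(t,t)$ is the midpoint of $(t+z,t-z)$ and $(t-z,t+z)$. For $t>\ln2$ it follows by monotonicity. If the total error is below $2$, no group can have $t>\ln2$, so setting the new weights to zero does not increase the error. Hence neither $E_T^*$ nor the answer to MSUE changes. This proves Theorem 5. $\square$

### 4.6 Local Minima, Accuracy, and Non-Binary Outputs

The reduction also shows that the convexity in Theorem 1 breaks down immediately above $8/9$.

**Corollary 8** *There are arbitrarily large training sets, linearly separable after deleting one pattern, for which a sublevel set at level $8/9+O(1/\log p)$ has $2^{\Omega(p^{1/6})}$ connected components containing local minima.*

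**Proof:** Apply construction (a), with repeated patterns, to the formula with no clauses. The set $\{E_T\le\varepsilon\}$ is compact. Indeed, Section 4.5 bounds $\boldsymbol\xi$ and the weights $Z_i,Z_{ij}$. The test forms bound each gate weight from below through its arguments and from above through its path to the output, and (15) then bounds the bias.

By Section 4.5 and Lemma 6, the signs of the $z_i$ are locally constant on this set, and by (16) all $2^\nu$ sign vectors occur. The set thus splits into $2^\nu$ disjoint nonempty compact parts. A minimizer on any part is a local minimum of $E_T$. $\square$

Finally, the high accuracy in Theorem 5 and the binary outputs in Theorem 1 are both needed. The first part below follows the idea of gridding the few concave directions (Vavasis, 1992).

**Proposition 9** *Let $B>0$ be fixed.*

1. *BET($B$) is solvable in time polynomial in the size of $T$ and in $1/\delta$.*
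2. *If rational desired outputs from $[0,1]$ are allowed, BET($B$) is NP-hard even for polynomially bounded $1/\delta$.*

**Proof:** 1. Let $\eta=\delta/(p+2)$ and take $R$ and $\mathbf w$ from Lemma 3. At most $9(B+1)/4$ patterns have $\mathbf a_k\cdot\mathbf w>\ln2$. Consider the constant function $1$ and the functions $\varphi(j\eta)+\max(0,t-j\eta)$ for integers $0\le j\le\lceil2/\eta^2\rceil$. All are convex majorants of $\varphi$, and at each $t>\ln2$ one of them is within $\eta$ of $\varphi(t)$.

Try every set of at most $9(B+1)/4$ patterns and every assignment of these majorants to them. For the other patterns, use the convex majorant obtained by continuing $\varphi$ along its tangent beyond $\ln2$. Minimize each resulting convex function within $\eta$, using the radius $R$. Some choice yields error at most $E_T^*+(p+2)\eta=E_T^*+\delta$. Running this procedure with $\delta/2$ leaves room to compare the candidates numerically.

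2. Take a graph with $\nu$ vertices whose minimum vertex cover has size $k<\nu$, and let $d=1/\nu$. We may assume that $\nu$ is large. Use a bias $w_0$, a weight $v$, and vertex weights $w_1,\dots,w_\nu$. Include the following patterns:

- $16\nu$ patterns with excitation $w_0$ and desired output $d$;
- $16\nu$ patterns with excitation $w_0+v$ and desired output $2d$;
- for each vertex $i$, excitation $w_0+w_i$ with desired output $d$;
- for each edge $ij$, excitation $w_0+w_i+w_j+\nu v$ with desired output $0$.

Fit the first two groups exactly, let the weights of a minimum cover tend to $-\infty$, and set the other vertex weights to zero. This gives $E_T^*\le kd^2<1/\nu\le B$.

Conversely, error at most $\nu d^2$ forces $\sigma(w_0)\le5d/4$ and $\sigma(w_0+v)\ge7d/4$. Hence $w_0<0$ and $v\ge\ln(7/5)>1/3$. It also forces every edge excitation to be negative, so each edge has an endpoint with $w_0+w_i<-\nu/6$. Therefore $E_T^*\ge k(d-e^{-\nu/6})^2\ge(k-\frac12)d^2$, and accuracy $d^2/4$ determines $k$. $\square$

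## 5 Conclusions

For binary desired outputs, the geometry and the complexity of training a logistic neuron change at the same total error, $8/9$. This is twice the level up to which Šíma's fourth axiom guarantees convexity. Up to $8/9$, stationary points are globally optimal and accurate training takes polynomial time. Just above it, one mislabeled pattern suffices for exponentially many local minima and for NP-hardness.

The algorithm approximates the infimum to any number of bits, but it does not decide exact equality with a given bound. For inputs from $\{-1,0,1\}$, our results place the threshold between $8/9$ and $2$, and its value remains open.

## References

Abrahamsen, M., Kleist, L., & Miltzow, T. (2021). Training neural networks is ∃ℝ-complete. In *Advances in Neural Information Processing Systems, 34*. arXiv:2102.09798.

Auer, P., Herbster, M., & Warmuth, M. K. (1996). Exponentially many local minima for single neurons. In *Advances in Neural Information Processing Systems, 8* (pp. 316–322).

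Debreu, G., & Koopmans, T. C. (1982). Additively decomposed quasiconvex functions. *Mathematical Programming, 24*, 1–38.

Demidenko, E. (2000). Is this the least squares estimate? *Biometrika, 87*(2), 437–452.

Diakonikolas, I., Kane, D., Manurangsi, P., & Ren, L. (2022). Hardness of learning a single neuron with adversarial label noise. In *Proceedings of AISTATS 2022*.

Diakonikolas, I., Kontonis, V., Tzamos, C., & Zarifis, N. (2022). Learning a single neuron with adversarial label noise via gradient descent. In *Proceedings of COLT 2022*. arXiv:2206.08918.

Föllmer, H., & Schied, A. (2002). Convex measures of risk and trading constraints. *Finance and Stochastics, 6*(4), 429–447.

Grötschel, M., Lovász, L., & Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization.* Berlin: Springer-Verlag.

Guruswami, V., & Raghavendra, P. (2009). Hardness of learning halfspaces with noise. *SIAM Journal on Computing, 39*(2), 742–765.

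Hush, D. R. (1999). Training a sigmoidal node is hard. *Neural Computation, 11*(5), 1249–1260.

Kozlov, M. K., Tarasov, S. P., & Khachiyan, L. G. (1980). The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics, 20*(5), 223–228.

Matsui, T. (1996). NP-hardness of linear multiplicative programming and related problems. *Journal of Global Optimization, 9*(2), 113–119.

Pardalos, P. M., & Vavasis, S. A. (1991). Quadratic programming with one negative eigenvalue is NP-hard. *Journal of Global Optimization, 1*(1), 15–22.

Šíma, J. (2002). Training a single sigmoidal neuron is hard. *Neural Computation, 14*(11), 2709–2728.

Sontag, E. D., & Sussmann, H. J. (1989). Backpropagation can give rise to spurious local minima even for networks without hidden layers. *Complex Systems, 3*(1), 91–106.

Vavasis, S. A. (1992). Approximation algorithms for indefinite quadratic programming. *Mathematical Programming, 57*, 279–311.
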